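# Optimal Partial Transport Registration in Time $2^{n^{o(1)}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Registering two noisy point clouds by optimal partial transport (OPT) is a non-convex problem, usually treated by local iterations. Exact solution by enumeration depends on how many transport plans become optimal as the transformation varies. We prove that for $n$ points in fixed dimension, $2^{n^{o(1)}}$ plans suffice for all affine transformations and all mass penalties. More generally, every fixed-dimensional projection of a unit-capacity flow polytope of size $N$ has at most $\exp\big(2^{O((\log N)^{3/4})}\big)$ vertices. For the Birkhoff polytope, this lowers the $2^{O(n)}$ shadow bound of Hrubeš and Yehudayoff to $2^{n^{o(1)}}$. As applications, OPT registration and the quadratic Gromov–Wasserstein problem for uniformly weighted clouds in fixed dimension can be solved exactly in time $2^{n^{o(1)}}$ times a polynomial in the input length. Neither problem is NP-hard unless the Exponential Time Hypothesis fails.

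## 1 Introduction

Partial transport compares two point clouds while allowing some points to go unmatched. Bai, Schmitzer, Thorpe and Kolouri [1] gave a quadratic-time solver on the line and applied it, through slicing, to the registration of clouds with outliers. Their method alternates between a correspondence and a transformation, as do ICP [2] and the method of [3]. None of these methods guarantees a global optimum.

The cost matrices produced by affine transformations lie in a space whose dimension does not depend on $n$. Exact registration therefore reduces to listing the vertices of a low-dimensional projection, or *shadow*, of a matching polytope. The size of these shadows is a basic question of parametric optimization. For planar shadows of the Birkhoff polytope, Hrubeš and Yehudayoff [4] give the bounds $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$ and ask for the true order.

The results of this paper are the following.

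- Fixed-dimensional shadows of unit-capacity flow polytopes have $2^{N^{o(1)}}$ vertices (Theorem 4.1). In particular, the parametric assignment problem has fewer than $2^{n^\alpha}$ breakpoints for every $\alpha>0$ and all large $n$.
- The main tool is a theorem on nonlinear networks (Theorem 4.2). A potential with few sources cannot have many disjoint, nearly tight paths whose potential drops are all unpredictable.
- We obtain exact $2^{n^{o(1)}}$-time algorithms for OPT registration and Gromov–Wasserstein alignment in fixed dimension (Section 5).

## 2 Related Work

**Partial transport on the line.** The solver of [1] has been followed by near-linear algorithms for power costs [5, 6]. These keep both clouds fixed.

**Global alignment.** Rote [7] studied partial matching under translation. Ben-Avraham et al. [8] bounded the number of optimal matchings of $m$ planar points into $n$ by $O(n^2m^{3.5}(e\ln m+e)^m)$. Planar alignment is also treated in [9]. The reduction to low-dimensional concave minimization used in Section 5 is known, both for registration [10] and for Gromov–Wasserstein [11].

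**Parametric optimization.** Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case [12, 13]. Minimum cuts, and minimum-cost flows with large capacities, can have exponentially many [13]. Thus Theorem 4.1 does not extend to all totally unimodular $0/1$-polytopes or to arbitrary capacities. We know of no published upper bound for the Birkhoff polytope better than that of [4].

**Techniques.** Lemma 4.3 is region growing [14] in the decremental directed form of [15]. Preserving signs through approximate ratios goes back to Frank and Tardos [16]. The appendices use classical balayage, min-wise hashing [17], and conditioning arguments in the spirit of [18]. The guiding analogy is the finite-dimensionality of spaces of harmonic functions, as in [19].

## 3 Background of Optimal Partial Transport and Flows

**Optimal partial transport.** For $\mu=\sum_{i\le n}\delta_{x_i}$ and $\nu=\sum_{j\le m}\delta_{y_j}$,
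$$
\mathrm{OPT}_\lambda(\mu,\nu)=\min_{\gamma\ge0,\ \gamma 1\le 1,\ \gamma^T1\le1}\ \sum_{i,j}\big(|x_i-y_j|^2-2\lambda\big)\gamma_{ij}+\lambda(n+m).
$$
The minimum is attained at a partial matching [1].

**Unit-capacity flows.** For a digraph $(V,E)$ and $\beta\in\mathbb Z^V$, put
$$\mathsf P=\{x\in[0,1]^E:\operatorname{div}x=\beta\},\qquad N=|V|+|E|,$$
where div is outflow minus inflow. The vertices of $\mathsf P$ are integral. Partial matchings of a given size are the vertices of such a polytope. After subdividing arcs, we may assume that any two vertices are joined by at most one arc.

The *residual graph* of an integral flow keeps the arcs with $x_e=0$ and reverses those with $x_e=1$, negating their costs. Given costs $w$ and a potential $\pi\in\mathbb R^V$, the *slack* of an arc is $s(u,v)=w(u,v)-\pi(u)+\pi(v)$. A digraph has a potential with all slacks positive exactly when all its directed cycles have positive cost. A flow is the unique optimum exactly when its residual graph has this property.

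A *packing* is a finite family of simple directed paths with positive weights, such that each arc carries total weight at most one.

Logarithms are binary, $N$ is large, and $C$ denotes absolute constants. Throughout,
$$\kappa=2^{(\log N)^{3/4}}=N^{o(1)}.$$

## 4 Parametric Optimal Partial Transport

**Theorem 4.1.** *For every linear map $A:\mathbb R^E\to\mathbb R^d$, the polytope $A(\mathsf P)$ has at most $\exp(d^4\kappa^C)$ vertices.*

The proof repeatedly subdivides the space of costs. Each piece carries a short list of linear forms that approximate the costs of most residual paths. Every subdivision halves the amount of exceptional paths, until none is left.

### 4.1 Guessing Potential Drops

A *network* on at most $N$ vertices consists of increasing homeomorphisms $\varphi_{uv}:\mathbb R\to\mathbb R$ for all $u\ne v$, with $\varphi_{vu}(-s)=-\varphi_{uv}(s)$, and a real demand $\beta$ of sum zero. For a potential $a$, put
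$$\mathcal La(u)=\sum_{v\neq u}\varphi_{uv}\big(a(u)-a(v)\big)-\beta(u).$$
The *mass* of $a$ is the $\ell^1$ norm $\|\mathcal La\|$.

A *track* of $a$ with *margin* $\delta>0$ and *rise* $B$ is a simple path with two properties.

1. Every step $(u,v)$ satisfies $\varphi_{uv}(a(u)-a(v)+\delta)>\varphi_{uv}(a(u)-a(v))+1$.
2. Its vertices carry integer *heights*, changing by at most one per step. The first height is some $h$, the last is $h+B$, and all others lie strictly between.

Tracks in one packing may have different margins. A real number *hits* the packing if it is at distance less than $11N\delta$ from $a(u)-a(v)$, for two vertices of a track of margin $\delta$ whose heights differ by at least two.

**Theorem 4.2.** *There are $\rho,B\le\kappa^C$ with the following property. Fix a network. Consider any finitely supported distribution on pairs consisting of a potential $a$ and a packing of its tracks of rise $B$ with total weight greater than $\rho\|\mathcal La\|$. Then some fixed real number hits the packing with probability at least $\exp(-\kappa^5)$.*

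The proof is in Appendices A–C.

### 4.2 Transferring Optimality Between Costs

**Lemma 4.3.** *Suppose each arc of a digraph on at most $N$ vertices has a slack, a nonnegative length and a positive price, with $\sum\text{price}\cdot\text{length}\le2k$. For $L\ge1$ there is an arc set $T$ of price at most $Ck\log^2N/L$ with the following property. If a directed cycle avoids $T$ and has largest slack $\delta$, then each of its vertices reaches every other by a path of length at most $L$ using slacks at most $\delta$.*

*Proof.* Assume $k>0$. Decrease $\delta$ through the slack values, keeping the arcs outside $T$ of slack at most $\delta$. At each value, repeat the following while some strong component $X$ has $\operatorname{dist}_X(u,v)>L$.

The out-ball of $u$ and the in-ball of $v$ of radius $L/2$ are disjoint. So one of them, say the first, has at most $|X|/2$ vertices. Let $c(r)$ be the price of the arcs of $X$ leaving the out-ball of radius $r$, and let $F(r)=k/N+\int_0^rc$. Since $F\le3k$, some $r<L/2$ has $c(r)\le 2\ln(3N)F(r)/L$. Add these arcs to $T$.

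The number $F(r)$ is at most the sum, over the vertices of the ball, of $k/N$ plus the price times length of their incident arcs. Charge the cut to these vertices accordingly. The component of a charged vertex halves, so each vertex is charged at most $\log N$ times. ∎

Let $W$ be a $d$-dimensional space of costs. For $w\in W$ with a unique optimal flow $x_w$, fix a potential $\pi$ with positive residual slacks $s$. Let $\Lambda$ be a finite set of linear forms on $W$, and let $H\ge1$. A simple residual path $P$ is *known* if
$$|w(P)-\ell(w)|\le H\,s(P)\quad\text{for some }\ell\in\Lambda .$$
A *cover* is a function $y\ge0$ on residual arcs with $y(P)\ge1$ for every unknown path. By linear programming duality, the least total value $\tau(w)$ of a cover equals the largest weight of a packing of unknown paths.

Fix $1\le L\le N$, and put $H_1=N^3H$, $H_2=3N^3H_1$ and $J=\lceil4N^2H_1\rceil$. Let $\Lambda_1$ consist of the signed sums of at most $CL$ forms from $\Lambda$ and coordinate forms $w\mapsto w_e$. Define
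$$\Phi=\{Jf-jg:\ f,g\in\Lambda_1,\ j\in\mathbb Z,\ |j|\le J\}.$$
We say that $w'\in W$ *conforms* to $w$ if every $f\in\Phi$ has the same sign at $w'$ as at $w$, and $|f(w')|\le|f(w)|$.

**Lemma 4.4.** *Let $y$ be a cover of total value at most $k$. Let $\mathcal P$ be a packing of residual paths of weight at most $k$, each with $y(P)\le4$. Put $\tilde k=Ck\log^2N/L$. There is a set $T$ of at most $\tilde k$ residual arcs for which the following hold, after paths of weight at most $\tilde k$ are discarded.*

1. *The remaining paths avoid $T$.*
2. *For every $w'$ conforming to $w$, some potential gives positive $w'$-slack to all residual arcs outside $T$, and total $w'$-slack at most $H_2s(P)$ to each remaining path $P$.*

*Proof.* Give residual arcs price one and length $y$. For each $P\in\mathcal P$, add a *return arc* from its end to its start, with slack $s(P)$, length one, and price equal to the weight of $P$. Apply Lemma 4.3, and discard the paths that lose an arc or their return arc. Give the return arc of $P$ the cost $-w'(P)+H_2s(P)$. It suffices to show that every remaining simple cycle has positive cost.

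Let such a cycle have largest slack $\delta$ and contain $v_0$. Expand each of its return arcs into the corresponding path, traversed backwards. This gives a closed walk with at most $N^2$ arcs.

A residual path of $y$-length at most $L$ splits into $O(L)$ single arcs and known paths. The path behind a return arc splits into $O(1)$ such pieces. Hence, by Lemma 4.3, each vertex $v$ of the walk has a signed sum $\ell_v$ of $O(L)$ forms with
$$|\pi(v_0)-\pi(v)-\ell_v(w)|=O(LHN\delta).$$
For an arc $e=(u,v)$ of the walk, put $f_e=\pm(w_e+\ell_u-\ell_v)\in\Lambda_1$, with the sign of its traversal. Then $|f_e(w)|\le H_1\delta$. In $f=\sum f_e$ the forms $\ell_v$ cancel, so the cycle costs $f(w')+H_2\sum s(P)$, summed over its return arcs.

If some return arc has $s(P)\ge\delta/2N$, the cost is positive because $|f(w')|\le N^2H_1\delta$.

Otherwise $f(w)\ge\delta/2$. Choose $g\in\{\pm f_e\}$ maximizing $g(w)$, and put $j_e=\lfloor Jf_e(w)/g(w)\rfloor$. Then $\sum j_e\ge J/2H_1-N^2>0$. Conformity gives $Jf_e(w')\ge j_eg(w')$ and $g(w')>0$. Summing yields $f(w')>0$. ∎

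### 4.3 Counting Optimal Plans

Set $L=C\rho d\log^2N$, with $\rho$ from Theorem 4.2. We may assume $L\le N$, since otherwise Theorem 4.1 follows from the trivial bound $2^N$.

**Proposition 4.5.** *Let $\mathcal W\subset W$ consist of costs with distinct unique optimal flows, all with $\tau(w)\le k$, where $k>0$. Then $\mathcal W$ splits into $|\Phi|^{O(d^2)}$ groups. Each group has parameters $\Lambda',H'$, with $\log|\Lambda'|\le d\kappa^C$ and $H'\le N^CH$, for which all its members satisfy $\tau(w)\le k/2$.*

*Proof.* **Groups.** The forms in $\Phi$ cut $W$ into $|\Phi|^{O(d)}$ relatively open pointed cones. In each cone, choose one vector near each extreme ray of its closure, so close that these vectors still generate all members of $\mathcal W$ in the cone. By Carathéodory's theorem, $w=\sum_i\theta_iw^i$ with $\theta_i>0$, for at most $d$ linearly independent chosen vectors. Group the costs by $(w^i)_i$, and fix a group. Each $\theta_iw^i$ conforms to $w$.

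**Networks.** For each $w$, fix a cover $y$ of total value at most $k$. Call a packing *admissible* if

- it has at most $N$ paths, each with $y(P)\le4$;
- its weights are multiples of $k/8N$, with total in $[k/8d,k]$.

Fix $i$. For every $w$ and every admissible packing, apply Lemma 4.4 with $w'=\theta_iw^i$, and divide the resulting potential by $\theta_i$ to obtain $a$. There are $\exp(N^{O(1)})$ such choices.

Build one network from the costs $w^i$, with demand $\beta$. For an arc $e=(u,v)$, let $\varphi_{uv}$ rise from $0$ to $1$ on a tiny interval around $w^i_e$. Then add a tiny positive linear term for every pair of vertices. Only finitely many potentials are involved, so we can make these choices so small that for all of them:

- $\|\mathcal La\|$ exceeds $2|T|$ by an arbitrarily small amount at most;
- each remaining path satisfies the first track condition with margin $\delta_i(P)=2H_2s(P)/\theta_i$.

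By the choice of $L$, the remaining weight is at least $k/16d$ and exceeds $\rho\|\mathcal La\|$.

Consider all ways of replacing each remaining path by a subpath with heights of rise $B$. This still gives $\exp(N^{O(1)})$ packings. Apply Theorem 4.2 repeatedly to the uniform distribution on those not yet hit. We obtain a set $\mathcal R_i$ of at most $\exp(\kappa^C)$ numbers that together hit all of them.

**The new list.** For each way of assigning to every $w^i$ a signed sum of at most $B$ numbers from $\mathcal R_i\cup\{w^i_e\}_e$, put into $\Lambda'$ one linear form with these values. Let $H'=24dBNH_2$.

Given a residual path $P$ and an index $i$, join two vertices of $P$ if they are consecutive, or if the $w^i$-cost of the subpath between them is within $12N\delta_i(P)$ of $\pm\mathcal R_i$. Define the $i$-height of a vertex as its distance from the start of $P$ in this graph. If the end of $P$ has $i$-height below $B$ for every $i$, then some $\ell\in\Lambda'$ satisfies
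$$|w(P)-\ell(w)|\le\sum_i\theta_i\cdot12BN\delta_i(P)\le H's(P).$$
So every path that is unknown for $\Lambda',H'$ reaches $i$-height $B$ for some $i$.

Suppose such paths have a packing of weight $k/2$. A basic solution uses at most $N$ paths. Those with $y(P)>4$ weigh at most $k/4$, and rounding the other weights down loses at most $k/8$. Keeping the most frequent index $i$ gives an admissible packing.

Each of its paths that remains after Lemma 4.4 contains a track of rise $B$ for the $i$-heights. Some number in $\mathcal R_i$ hits these tracks. But the two vertices it hits are then joined in the graph above, so their heights differ by at most one. This is a contradiction. ∎

*Proof of Theorem 4.1.* Add one generic vector to the row space of $A$, obtaining a space $W$ of dimension at most $d+1$. For each vertex of $A(\mathsf P)$, choose $w\in W$ whose unique optimal flow maps to it.

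Start with $\Lambda=\{0\}$, $H=1$ and $k=N$, and apply Proposition 4.5 recursively $\lfloor\log N\rfloor+1$ times. Throughout, $\log|\Phi|\le d^2\kappa^C$. We end with $\exp(d^4\kappa^C)$ groups in which $\tau(w)<1$. No path is then unknown, so $\tau(w)=0$.

Split each group once more by the signs of $\Phi$. If $w$ and $\tilde w$ stay together, a small positive multiple of $\tilde w$ conforms to $w$. Lemma 4.4 with $k=0$ then shows that $x_w$ is the unique optimum for $\tilde w$. Hence each final group has one member. ∎

## 5 Applications

In this section the clouds have at most $n$ rational points in $\mathbb R^D$, with $D$ fixed. Write $M(n)=\exp\big(2^{O((\log n)^{3/4})}\big)$.

The vertices of a shadow of fixed dimension can be listed in time polynomial in their number and the input length. To do so, maintain the convex hull of the vertices found so far. Test each of its facets and affine equations by a minimum-cost flow computation, breaking ties lexicographically in the projected coordinates. A failed test produces a new vertex.

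### 5.1 Point Cloud Registration

**Corollary 5.1.** *There are $M(n)$ partial matchings that include an optimal plan for $\mathrm{OPT}_\lambda(T_\#\mu,\nu)$ for every affine map $T$ and every $\lambda$. The minimum over translations, rigid motions, similarities $x\mapsto sRx+b$ with $s\ge0$, or all affine maps can be computed exactly in time $M(n)$ times a polynomial in the input length. The same holds with a prescribed number of matched pairs.*

*Proof.* Let $A\gamma$ list the moments of degree at most two of $\sum\gamma_{ij}\delta_{(x_i,y_j)}$. For fixed $T$ and $\lambda$, the objective is an affine function of $A\gamma$. For each matching size, list one matching above each vertex of the shadow. For each listed matching, the best $T$ is given by linear least squares or Umeyama's formula [20]. The resulting values are algebraic of bounded degree and can be compared in polynomial time. ∎

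### 5.2 Gromov–Wasserstein Alignment

**Corollary 5.2.** *For uniform probability measures on the two clouds,*
$$\min_\gamma\sum_{i,j,k,l}\big(|x_i-x_k|^2-|y_j-y_l|^2\big)^2\gamma_{ij}\gamma_{kl}$$
*can be computed exactly, over all couplings, within the same time bound.*

*Proof.* Center both clouds. Up to a constant, the objective is
$$-4\sum\gamma_{ij}|x_i|^2|y_j|^2-8\Big\|\sum\gamma_{ij}x_iy_j^T\Big\|_F^2.$$
This is a concave function of $D^2+1$ linear forms, so its minimum is attained at a vertex of a shadow. After clearing denominators and using parallel unit arcs, the couplings are a linear image of a unit-capacity flow polytope of polynomial size. ∎

A polynomial reduction from 3-SAT to either problem would solve 3-SAT in time $2^{n^{o(1)}}$, contradicting the Exponential Time Hypothesis.

## 6 Conclusion and future work

In fixed dimension, the worst-case shadow size of the Birkhoff polytope lies between $n^{\Omega(\log n)}$ and $2^{n^{o(1)}}$. The upper bound gives exact algorithms for partial registration, although the constants are far too large for practical use. We have not proved a quasi-polynomial bound. The two-step descent in Appendix B is the source of the exponent $3/4$ and is the natural place to seek one.

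## Appendix A. Potentials in a Network

The appendices use the notation of Section 4.1. Other symbols are local to them.

For potentials $a,c$, put $\Delta=a-c$ and
$$J_{uv}=|\varphi_{uv}(a(u)-a(v))-\varphi_{uv}(c(u)-c(v))|.$$
For nondecreasing $h$, summation by parts gives
$$\langle\mathcal La-\mathcal Lc,\ h(\Delta)\rangle=\sum_{\{u,v\}}J_{uv}\,|h(\Delta(u))-h(\Delta(v))|.\tag{A1}$$
For $h=\operatorname{sign}(\cdot-\theta)$, call this number the *flux* $\mathrm{fl}(\theta)$. It is at most $\|\mathcal La-\mathcal Lc\|$.

Consider a track of $a$ with margin $\delta$. A vertex $v$ *touches* the level $\theta$ if $|\Delta(v)-\theta|<\delta$. A step $(u,v)$ *jumps* it if $\Delta(u)\le\theta\le\Delta(v)$ and $\Delta(v)-\Delta(u)\ge\delta$. A jumping step has $J_{uv}>1$, which gives the following lemma.

**Lemma A.1.** *In a packing, the tracks that jump $\theta$ have weight at most $\mathrm{fl}(\theta)$. Along a subpath that neither touches nor jumps $\theta$, the sign of $\Delta-\theta$ is nonzero and nonincreasing.*

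**Lemma A.2.**

*(i) Let $a_0,\dots,a_j$ have mass at most $r$, each with a packing of tracks. Their maximum has mass at most $(j+1)r$. Compare each $a_i$ with the maximum of the others. The tracks that jump level $0$ by a step with no touching endpoint have total weight at most $(j+1)r$. The same holds for minima.*

*(ii) If $f=c+\max(\theta,\min(\Delta,\theta'))$ with $\theta\le\theta'$, then*
$$\|\mathcal Lf-\mathcal Lc\|\le\sum_{\theta<\Delta(v)<\theta'}|\mathcal La-\mathcal Lc|(v)+2\,\mathrm{fl}(\theta)+2\,\mathrm{fl}(\theta').$$

*(iii) Let $M,g_1,\dots,g_s$ have mass at most $R$. For a nonempty proper subset $I\subset\{1,\dots,s\}$, put $\ell_I=\max_{i\in I}g_i$, $h_I=\min_{i\notin I}g_i$ and $M_I=\max(\ell_I,\min(M,h_I))$. Then*
$$\sum_I\|\mathcal LM_I-\mathcal L\ell_I\|\le Cs^3R.$$

*Proof.* We use that a vector of sum zero has $\ell^1$ norm twice that of its positive part.

(i) Let $M$ be the maximum, attained at $v$ by $a_{i(v)}$. Then $\mathcal La_{i(v)}(v)-\mathcal LM(v)$ is a sum of nonnegative terms, one for each neighbor. This proves the mass bound. Summed over $v$, these terms total at most $(j+1)r$. Each step $(u,v)$ of the stated kind makes the term of $u$ at $v$ exceed one.

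(ii) On an edge with both ends strictly between the levels, $f$ has the same flow as $a$. On an edge with both ends weakly above $\theta'$, or both weakly below $\theta$, it has the same flow as $c$. On any other edge, its flow lies between those of $a$ and $c$, and the edge contributes to one of the two fluxes.

(iii) Consider the $s+1$ given potentials. For an edge $e$, let $w_e$ be the sum of $J_e$ over the pairs of them whose difference has different signs at the two ends. By (A1), $\sum w_e\le(s+1)^2R$.

Let $f$ be formed from these potentials by maxima and minima, and let $g$ be one of them with $g(u)=f(u)$. Interpolate all of them linearly along $e=uv$. The resulting piecewise linear $f$ follows a chain of lines, beginning with $g$, in which consecutive lines meet. Hence the flows of $f$ and $g$ on $e$ differ by at most $w_e$. Consequently $|\mathcal Lf|\le F$, where
$$F(u)=|\mathcal LM(u)|+\sum_i|\mathcal Lg_i(u)|+\sum_{e\ni u}w_e,\qquad\|F\|\le Cs^2R.$$
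Outside $\{\ell_I<h_I\}$ we have $M_I=\ell_I$, and so $\mathcal LM_I\le\mathcal L\ell_I$ there, because $M_I\ge\ell_I$ everywhere. Each vertex lies in at most $s$ of the sets $\{\ell_I<h_I\}$. The sum is therefore at most $4s\|F\|$. ∎

**Lemma A.3 (sweeping).** *Given $a$ and a nonempty $Y\subset V$, there is a measure $\nu$ on $Y$ of total at most $2\|\mathcal La\|$ with the following property. For every $\chi:V\to[0,\infty)$ there is a potential $a^\circ$ such that:*

- *on $Y$, $a^\circ=a$ and $|\mathcal La^\circ|\le\nu$;*
- *off $Y$, $|\mathcal La^\circ|\le\chi$, and $\mathcal La^\circ=\chi\operatorname{sign}(a-a^\circ)$ wherever $a^\circ\ne a$;*
- *$\|\mathcal La^\circ\|\le\|\mathcal La\|$.*

*Proof.* The operator $\mathcal L$ is the gradient of a convex energy, which grows superlinearly once the values on $Y$ are fixed. Let $a^\circ$ minimize this energy plus $\sum\chi|q-a|$ over potentials $q$ equal to $a$ on $Y$. The second property is the optimality condition.

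On $S=\{a^\circ>a\}$ we have $\mathcal La^\circ\le0$. By (A1),
$$\sum_S|\mathcal La^\circ|+\sum_{e\in\partial S}J_e\le\sum_S|\mathcal La|,$$
and likewise for $\{a^\circ<a\}$. At the other vertices, $\mathcal La^\circ$ and $\mathcal La$ differ only through these boundary edges. This proves the third property.

Let $a^+$ and $a^-$ equal $a$ on $Y$ and satisfy $\mathcal La^+=\max(\mathcal La,0)$ and $\mathcal La^-=\min(\mathcal La,0)$ off $Y$. By (A1), if two potentials $q,q'$ agree on $Y$ and $\mathcal Lq\le\mathcal Lq'$ on $\{q>q'\}$, then that set is empty. This gives first $a^-\le a\le a^+$, and then $a^-\le a^\circ\le a^+$.

Thus, on $Y$, both $\mathcal La^\circ$ and $\mathcal La$ lie between $\mathcal La^+$ and $\mathcal La^-$. Take $\nu=|\mathcal La^+|+|\mathcal La^-|$ on $Y$. The difference $\mathcal La^\pm-\mathcal La$ has one sign on $Y$ and total sum zero, so each term of $\nu$ has total at most $\|\mathcal La\|$. ∎

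## Appendix B. Proof of Theorem 4.2

### B.1 Ensembles and descent

Put $\varepsilon=5^{-\lceil\sqrt{\log N}\rceil}$. Every fixed power of $\log N$ is $\varepsilon^{-o(1)}$, and $1/\varepsilon=\kappa^{o(1)}$. All rises will be powers of five.

Keep the functions $\varphi_{uv}$ fixed. An *ensemble of type $(Z,k,\rho,B,p)$* consists of a fixed demand and a random triple $(a,\mathcal P,U)$ such that:

- $\mathcal P$ is a packing of tracks of $a$ of rise $B$, contained in $Z\subset V$, with weight greater than $\rho\|\mathcal La\|$ and at most $k$;
- $U\subset\mathbb R$ is open, and contains the closed $10N\delta$-neighborhood of $a(u)-a(v)$ whenever $u,v$ lie on a track of margin $\delta$ and differ in height by at least two;
- every fixed real number lies in $U$ with probability at most $p$.

Passing to a law of density at most $K$ gives an ensemble with $Kp$ in place of $p$. We always assume $\rho,B\ge\varepsilon^{-10}$ and $p\le\exp(-\kappa^4)$.

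**Lemma B.1.** *In an ensemble, $\|\mathcal La\|<1$ has probability at most $N^2p$.*

*Proof.* Fix $u,v$, and consider the outcomes of mass below one that have a track from $u$ to $v$. For two such potentials $a,c$, (A1) gives $J_e<1$ on every edge. So $a-c$ increases by less than $\delta$ at each step of the track of $a$, and
$$c(u)-c(v)<a(u)-a(v)+N\delta.$$
The supremum of $c(u)-c(v)$ over these outcomes therefore lies in $U$ for all of them. ∎

Hence the weight lies in $[1,N^2]$ with probability at least $1/2$. We can therefore *normalize* an ensemble. Condition on a dyadic range of weights, scale the packing down to a common weight $k$, and perturb $a$ slightly so that its law is absolutely continuous. The perturbation is allowed because the conditions on $a$ are open. This multiplies $p$ by $O(\log N)$, and afterwards
$$\|\mathcal La\|<r:=2k/\rho .$$

**Proposition B.2.** *There is an absolute $c_0>0$ such that an ensemble of type $(Z,k,\rho,B,p)$ yields an ensemble of one of the following types, where $p'=p\exp(2\kappa^3)$:*

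1. *$(Z',N^2,\varepsilon^9\rho,\varepsilon^5B,p')$ with $|Z'|\le|Z|/\kappa$;*
2. *$(Z,\varepsilon^{c_0}k,\rho/24,B/125,p')$.*

*Proof of Theorem 4.2.* A counterexample is an ensemble of type $(V,N^2,\rho,B,\exp(-\kappa^5))$, with $U$ the set of numbers that hit the packing. Apply Proposition B.2 repeatedly.

The first alternative occurs at most $(\log N)^{1/4}$ times, since $Z$ stays nonempty. The second occurs at most $O(\sqrt{\log N})$ times in a row, since $k\ge1$ by Lemma B.1. Over this many steps, $\rho$ and $B$ lose a factor $\kappa^{O(1)}$, and $p$ stays below $\exp(-\kappa^4)$. If $\rho$ and $B$ start at a sufficiently large power of $\kappa$, the proposition therefore applies more often than is possible. ∎

### B.2 Checkpoints and popular tails

Divide the height range of a track into five equal intervals. The track contains, in order, subtracks crossing the first, third and fifth intervals. Fix such subtracks and call them its three *parts*.

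The parts of a track of $\mathcal P$ are its *sections*. The first and last parts of the three sections are its six *ends*. Divide the height range of each end into $\varepsilon^{-4}$ equal intervals. A subtrack of that end crossing one such interval is a *block*.

Choose a track according to its weight. Then choose uniformly an end, an interval, and a block crossing that interval. The first vertex of this block is a *checkpoint*, and we write $\sigma$ for its law given $\mathcal P$. Every atom of $\sigma$ is at most $\varepsilon^4$.

Fix a vertex $z$. The upper and lower *tails at $v$* are the events $\{a(v)-a(z)\ge\xi\}$ and $\{a(v)-a(z)\le\xi\}$. Let $E$ be a tail of probability $\alpha\le1/2$. A vertex $v\in Z\setminus\{z\}$ is a *witness* for $E$ if the tail at $v$ of the same kind and probability differs from $E$ by at most $\varepsilon\alpha$ in probability. Call $E$ *popular* if $\alpha\ge\varepsilon/N$ and it has more than $|Z|/\kappa$ witnesses.

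There are $O(\kappa\varepsilon^{-1}\log N)$ events, called *representatives*, such that every popular tail of probability $\alpha$ is within $4\varepsilon\alpha$ of one of them. Indeed, for each kind of tail and each range $[\alpha,(1+\varepsilon)\alpha]$ in a geometric grid, take a maximal family of popular tails with disjoint witness sets.

For an outcome $a$ and a vertex $u$, the *own tail* is the tail at $u$ with threshold $a(u)-a(z)$ that has probability at most $1/2$.

**Lemma B.3.** *Suppose that in a normalized ensemble, for some $z$, the own tail of a random checkpoint is not popular with probability at least $5\varepsilon$. Then there is an ensemble of type $(Z',N^2,\varepsilon^9\rho,\varepsilon^5B,N^Cp)$ with $|Z'|\le|Z|/\kappa$.*

*Proof.* Shift all potentials to vanish at $z$. Own tails of probability below $\varepsilon/N$ occur with probability at most $2\varepsilon$, by a union bound over vertices. So there are a kind of tail and a power of two $j$, with $2\le j\le N/\varepsilon$, such that with probability $\Omega(\varepsilon/\log N)$ the own tail $E$ is of this kind, is not popular, and has probability in $(1/2j,1/j]$. We treat upper tails. For lower tails, use minima in place of maxima.

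Let $s=\varepsilon^{-2}$. Let $g_0,\dots,g_s$ be independent, each the maximum of $j$ independent copies of $a$. Use the notation of Lemma A.2(iii) for $g_1,\dots,g_s$, and put $Z_I=Z\cap\{\ell_I<h_I\}$.

**The checkpoint lies in a small set.** Fix $(a,u)$ as above, and let $I=\{i\ge1:g_i(u)<a(u)\}$. With probability $1-o(1)$, this set is nonempty and proper.

Let $v\in Z\setminus\{z\}$ not be a witness, and let $E'$ be its upper tail with the same probability as $E$. Both $E\setminus E'$ and $E'\setminus E$ have probability at least $\varepsilon/4j$. The copies defining one $g_i$ therefore meet $E$ but not $E'$ with probability $\Omega(\varepsilon)$, and the same holds with the roles exchanged. If both situations occur among $i=1,\dots,s$, then $v\notin Z_I$. A union bound gives $|Z_I|\le|Z|/\kappa$ with probability $1-o(1)$. Independently, $a(u)>g_0(u)$ with probability at least $1/4$.

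**Its block has constant signs.** Fix $i$, and compare $a$ with $g_i$ at level $0$. By symmetry and Lemma A.2(i), a random track jumps by a step with no touching endpoint with probability at most $r/k$. With probability at least $1-N^2p$, no number $g_i(v)-g_i(v')$ lies in $U$. In that case all touching vertices of the track have heights in some $\{h,h+1\}$.

Delete the vertices of these two heights from the chosen end. On each remaining subpath, $a-g_i$ changes sign at most once. Order the subpaths above $h+1$ by decreasing maximal height. If the $l$-th contains a block, then all earlier ones cross the same interval. So this block has probability at most $\varepsilon^4/l$ within the end. The subpaths below $h$ are treated in the same way.

Thus a random block fails to have a constant nonzero sign with probability $O(\varepsilon^4\log N)$. Summed over $i$, this is $o(\varepsilon/\log N)$.

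**The new ensemble.** Call a block *good* if $a>g_0$ and $\ell_I<a<h_I$ throughout it, for some $I$ with $|Z_I|\le|Z|/\kappa$. Keep one good block from each track that has one. The expected weight kept is at least $2\varepsilon^2k$.

Do the same for each of the $j$ copies defining $g_0$, with its role and that of $a$ exchanged. Blocks of different copies are vertex-disjoint, since on each block its copy strictly exceeds the others. For $M=\max(a,g_0)$, the blocks with label $I$ form a packing of tracks of $M_I$ inside $Z_I$.

With probability at least $\varepsilon^2$, the total weight kept is at least $\varepsilon^2(j+1)k$. By Lemma A.2,
$$\sum_I\|\mathcal LM_I-\mathcal L\ell_I\|\le C\varepsilon^{-6}(j+1)r.$$
On that event, some label has weight greater than $\varepsilon^9\rho\|\mathcal LM_I-\mathcal L\ell_I\|$.

At most $Ns$ sets $Z_I$ are nonempty. We can therefore fix $g_1,\dots,g_s$ and $I$ so that this happens with probability at least $\varepsilon^2/Ns$, and condition on it. Take $M_I$ as the new potential, $\beta+\mathcal L\ell_I$ as the new demand, and the union of the $j+1$ sets $U$ as the new open set. ∎

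## Appendix C. Proof of Proposition B.2

We reveal information about $a$ gradually. If Lemma B.3 never applies, the revealed information predicts how $a$ compares with independent copies of itself. A martingale argument then shows that, after sweeping, little flux crosses a typical level. Cutting at many levels gives the second alternative.

### C.1 The revealing process

Normalize the ensemble. Let $\mathcal F_t$ be the history before round $t$, let $P_t$ be the conditional law given $\mathcal F_t$, and put $\sigma_t=\mathbb E[\sigma\mid\mathcal F_t]$. Round $t$ has three actions.

1. Draw a multiset $G_t$ of $1/\varepsilon$ independent vertices from $\sigma_t$.
2. For every vertex $z$ drawn so far, announce which representatives for $(P_t,z)$ contain $a$.
3. Announce a fresh checkpoint $v_t\sim\sigma$.

Run $T+O(\log N)$ rounds, where $T=\varepsilon^{-2}$. Each round announces at most $\kappa^2$ bits. Call a history *typical* if every round's announcement had conditional probability at least $4^{-\kappa^2}$. Histories are typical except with probability less than $\varepsilon$. After a typical history, $P_t$ has density at most $\exp(\kappa^3)$ with respect to the original law.

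If Lemma B.3 applies after some typical history, we obtain the first alternative. Assume it never does. Then, in every round and for every $z$ drawn so far, the own tail of a fresh checkpoint is popular except with probability $O(\varepsilon)$.

**Conventions.** A nonnegative quantity is *negligible* if its expectation is at most $\varepsilon^{\Omega(1)}$. An event holds *almost always* if its complement has negligible probability. We use Markov's inequality a bounded number of times to pass to conditional statements.

Let $\omega$ denote the whole outcome, including the history. Let $t$ be uniform on $\{0,\dots,T-1\}$. Given $\omega$ and $t$, draw independently:

- a copy $c$ of $\omega$ conditioned on $\mathcal F_t$;
- a copy $b$ of $\omega$ conditioned on $\mathcal F_{t+1}$;
- two checkpoints $u,z\sim\sigma$.

We also write $b,c$ for the potentials of these copies. Given $\mathcal F_t$, each of $(a,c)$ and $(b,c)$ is an independent, identically distributed pair, and is independent of $G_t$. The functions $a-c$ and $b-c$ are almost surely injective. Put $\Delta=a-c$ and
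$$s_{ac}(v,v')=\operatorname{sign}(\Delta(v)-\Delta(v')),\qquad\psi_{ac}(v)=\int s_{ac}(v,v')\,d\sigma_t(v').$$
Define $s_{bc}$ and $\psi_{bc}$ in the same way. The symbols $\Pr_*$ and $\mathbb E_*$ average over $t$ and $c$ only.

**Lemma C.1 (averaging).** *Let $X_t(i)$ be bounded by an absolute constant and $\mathcal F_{t+1}$-measurable, for at most $N^2$ indices $i$. Over any fixed range of at least $1/\varepsilon$ rounds,*
$$\mathbb E\max_i\Big|\operatorname{avg}_t\big(X_t(i)-\mathbb E[X_t(i)\mid\mathcal F_t]\big)\Big|=O(\sqrt{\varepsilon\log N}).$$

This is Azuma's inequality with a union bound. It lets us replace $X_t$ by its conditional expectation at any random index that does not depend on $t$, even if that index depends on all of $\omega$.

Let $X$ be a real function of the potential with an atomless law. A threshold $\xi$ is *$\eta$-clean* if
$$\mathbb E[P_{t+1}(X<\xi)\,P_{t+1}(X>\xi)\mid\mathcal F_t]\le\eta.$$
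It is *$\gamma$-central* if both of its sides have $P_{t+1}$-probability at least $\gamma$.

**Lemma C.2.** *Let $\gamma=\eta^{1/4}$. There is an $\mathcal F_{t+1}$-event, of probability $O(\gamma)$ given $\mathcal F_t$, outside which every $\eta$-clean, $\gamma$-central threshold satisfies*
$$\Pr\big(X(c)\text{ lies between }\xi\text{ and }X(b)\mid\mathcal F_{t+1}\big)=O(\gamma).$$
*The same holds with $G_t$ added to $\mathcal F_t$.*

*Proof.* Reparametrize $X$ to be uniform on $[0,1]$ under $P_t$, and divide $[0,1]$ into $O(1/\gamma)$ intervals of length at most $\gamma$. In each interval that has clean points, let $\xi^-$ and $\xi^+$ be the least and greatest. Exclude the event that $P_{t+1}(X<\xi^\pm)P_{t+1}(X>\xi^\pm)>\gamma^2$ for one of these points. It has probability $O(\eta/\gamma^3)$. Outside it, a central $\xi\in[\xi^-,\xi^+]$ forces $P_{t+1}(\xi^-\le X\le\xi^+)\ge1-2\gamma$. ∎

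### C.2 Predicting comparisons

**Step 1. For a uniform $z'\in G_t$, almost always $s_{ac}(u,z')=s_{bc}(u,z')$.**

Let $X(q)=q(u)-q(z')$, $\eta=4\varepsilon$ and $\gamma=\eta^{1/4}$. A popular own tail is within $\eta$ of an announced event. So $X(a)$ is almost always clean, given $G_t$. We show that it is almost always central.

Consider a round $l>t$. For each kind of tail and each dyadic $\alpha\le2\gamma$, let $E_\alpha$ be the union of the popular tails of $X$ of that kind with $P_l$-probability in $(\alpha/2,\alpha]$. If nonempty, it is within $4\varepsilon\alpha$ of a representative. Hence $P_{l+1}(E_\alpha)>\alpha/4$ has conditional probability $O(\alpha+\varepsilon)$. Call the round *anomalous* if this happens for some kind and some $\alpha$. For fixed $u$, this has conditional probability $O(\gamma+\varepsilon\log N)$.

Apply Lemma C.1 for each delay $l-t$. Almost always, none of the $C\log N$ rounds after $t$ is anomalous, and the own tail is popular in all of them. In that case, an own tail of probability below $\gamma$ in round $t+1$ would halve in probability in every later round. It would drop below $\varepsilon/N$, contradicting popularity.

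So $X(a)$ is almost always central. The exceptional event of Lemma C.2 is also negligible at the random vertex $u$, by Lemma C.1. Step 1 follows from Lemma C.2.

**Step 2. The measures $\sigma$ and $\sigma_t$ give nearly the same ranks.**

The empirical distribution of $a-c$ on $G_t$ approximates its distribution under $\sigma_t$ uniformly, with expected error $O(\sqrt\varepsilon)$. The same holds for $b-c$. Step 1 therefore shows that
$$|\psi_{ac}(u)-\psi_{bc}(u)|\text{ is negligible.}\tag{C1}$$

Fix $\theta$, put $S=\{\psi_{bc}\le\theta\}$, and define
$$f_t(v,v')=\mathbb E\big[(1_S(v)-\sigma_t(S))(1_S(v')-\sigma_t(S))\mid\mathcal F_t\big].$$
Conditioning on $\mathcal F_{t+1}$ instead and evaluating at $(u,z)$ gives a variable of mean $\mathbb E(\sigma(S)-\sigma_t(S))^2$. By Lemma C.1, this mean is within a negligible error of $\mathbb Ef_t(u,z)=\mathbb Ef_t(u,v_t)$. For each fixed $v$, the variable $f_t(v,v_t)$ has conditional mean zero. A second use of Lemma C.1 shows that $|\sigma(S)-\sigma_t(S)|$ is negligible.

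Under $\sigma_t$, both $\psi_{ac}$ and $\psi_{bc}$ are uniform on $[-1,1]$ up to an error $O(\varepsilon^4)$ in their distribution functions. Using a grid of values $\theta$, we find that $\psi_{bc}$ is nearly uniform under $\sigma$. By (C1), so is $\psi_{ac}$. These are monotone functions of $b-c$ and $a-c$ respectively. Hence, for $f=a-c$ and for $f=b-c$,
$$\sup_{I\text{ interval}}|\sigma(f\in I)-\sigma_t(f\in I)|\text{ is negligible.}\tag{C2}$$
Near-uniformity and (C1) also give
$$s_{ac}(u,z)=s_{bc}(u,z)\quad\text{almost always.}\tag{C3}$$

**Step 3. Consequences for $X(q)=q(u)-q(z)$.**

*(a) The quantity $|\mathbb E_*s_{ac}(u,z)|$ is negligible.* For fixed vertices, $\mathbb E[s_{bc}\mid\mathcal F_{t+1}]$ has mean zero given $\mathcal F_t$, by antisymmetry. Apply Lemma C.1 and (C3).

*(b) For some $\eta=\varepsilon^{\Omega(1)}$, almost always every threshold is $\eta$-clean.* For fixed vertices, let $e$ be the probability, given $\mathcal F_t$, that $X(c)$ separates two independent samples from $P_{t+1}$. By (C3) and Lemma C.1, $e$ is negligible at $(u,z)$. If a threshold separates the two samples, then either the interval between them has $P_t$-probability at least $\sqrt e$, or both samples are within probability $\sqrt e$ of the threshold. Each event has probability $O(\sqrt e)$.

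*(c) For any fixed positive power $\gamma$ of $\varepsilon$, the threshold $X(a)$ is almost always $\gamma$-central.* By (C3), the $P_t$-ranks of $X(a)$ and $X(b)$ differ negligibly. For fixed distinct vertices, the latter rank is uniform given $\mathcal F_t$. Lemma C.1 shows that it is rarely near $0$ or $1$ at $(u,z)$. Finally, replace $t$ by $t+1$, which changes probabilities by at most $1/T$.

### C.3 From checkpoints to paths

Split the weight of each track among the independent choices of checkpoints $u_1,\dots,u_6$ from its six ends. For a random track of this refined packing, each $u_i$ has law at most $6\sigma$. Call $[u_1,u_2]$, $[u_3,u_4]$ and $[u_5,u_6]$ its *stretches*. They lie in different sections, and each contains the middle part of its section.

**Step 4. Almost every track has a stretch on which $s_{ac}(\cdot,z)$ is constant, except with negligible probability over $z,t,c$.**

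For every ordered pair $(v,v')$, take the quantiles of $c(v)-c(v')$ under $\Pr_*$ at spacing $\varepsilon/N$. Let $\mathcal Q$ consist of all these numbers, their negatives, and $0$. This set has size $N^{O(1)}$ and is determined by the history. So almost always
$$(\mathcal Q+\mathcal Q+\mathcal Q+\mathcal Q)\cap U=\varnothing.\tag{C4}$$

Consider a track of margin $\delta$. We say that $z$ is

- *tied* to a vertex $v$ of the track if $\Pr_*(|\Delta(v)-\Delta(z)|<\delta)>\varepsilon/N$;
- *attached at the start* if $\Pr_*(\Delta(u_1)\le\Delta(z)\le\max_{[u_1,u_6]}\Delta)>\varepsilon$;
- *attached at the finish* if $\Pr_*(\min_{[u_1,u_6]}\Delta\le\Delta(z)\le\Delta(u_6))>\varepsilon$.

If $z$ is tied to $v$, then $a(v)-a(z)$ is within $\delta$ of $\mathcal Q$.

Suppose $z$ is tied to no vertex of a stretch. Then the stretch touches the level $\Delta(z)$ with probability at most $\varepsilon$. By Lemma A.1, a random track jumps that level with probability $O(1/\rho)$. Apart from these events, $s_{ac}(\cdot,z)$ is nonincreasing along the stretch. By Step 3(a) at its two endpoints, the sign is then constant up to a negligible error.

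Suppose instead that $z$ is attached in neither way. Except with probability $2\varepsilon$, the sign is either constant on $[u_1,u_6]$ or strictly larger at $u_1$ than at $u_6$. Step 3(a) makes the latter negligible.

It therefore suffices to find a stretch for which the vertices that are both tied to it and attached have $\sigma$-measure at most $2\varepsilon$.

Fix two vertices $z,z'$, and let $R=\operatorname{dist}(a(z)-a(z'),\mathcal Q+\mathcal Q)$. We claim that the tracks with $6N\delta<R$ to which both vertices are attached at the start have weight $O(r/\varepsilon)$.

For such a track, the inequality
$$\Pr_*\big(\Delta(z)-R/3\le\Delta(u_1)\le\Delta(z)\big)>\varepsilon/2$$
would put $a(u_1)-a(z)$ within $R/3$ of $\mathcal Q$. It therefore fails for one of the two vertices, say $z$. Thus, with probability at least $\varepsilon/2$, the track climbs through the whole interval $[\Delta(z)-R/3,\Delta(z)]$. Steps that climb less than $\delta$ cover less than half of this interval. So the track jumps a uniformly random level in it with overall probability at least $\varepsilon/4$. Lemma A.1 proves the claim. The argument for attachment at the finish is symmetric.

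Since $\rho\ge\varepsilon^{-10}$, for almost every track the pairs $(z,z')$ that are attached in the same way and have $R>6N\delta$ have $\sigma^{\otimes2}$-measure at most $\varepsilon^2$.

If none of its three stretches qualified, we could therefore find $z,z'$ with $R\le6N\delta$, attached in the same way and tied to vertices $v,v'$ of different stretches. Then $a(v)-a(v')$ would be within $(6N+2)\delta$ of $\mathcal Q+\mathcal Q+\mathcal Q+\mathcal Q$. This contradicts (C4) and proves Step 4.

Fix $\eta=\varepsilon^{\Omega(1)}$ large enough that the estimate of Step 4 holds with probability bound $\eta^2$, and that Step 3(b) holds. Put $\gamma=(3\eta)^{1/4}$. *Retain* one stretch as in Step 4 from each track. Discard it if Step 3(b), or Step 3(c) with $2\gamma$, fails at its first vertex for more than a negligible fraction of $(t,z)$. This loses a negligible fraction of the weight.

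Let $Y$ be the vertex set of the retained stretches. In the negligible event that there are none, let $Y$ be any single vertex. The set $Y$ depends only on $\omega$.

**Step 5. For any random vertex $v\in Y$ chosen from $\omega$ independently of $t,b,c,z$, the quantity $|\psi_{ac}(v)-\psi_{bc}(v)|$ is negligible.**

Let $v_0$ be the first vertex of a retained stretch containing $v$. Almost always, the two events
$$\{q:q(v)-q(z)<a(v)-a(z)\}\quad\text{and}\quad\{q:q(v_0)-q(z)<a(v_0)-a(z)\}$$
differ by at most $\eta$ under both $P_t$ and $P_{t+1}$. By the retention conditions, $a(v)-a(z)$ is then $3\eta$-clean and $\gamma$-central for $q\mapsto q(v)-q(z)$. Lemmas C.2 and C.1 give $s_{ac}(v,z)=s_{bc}(v,z)$ almost always. Average over $z\sim\sigma$ and use (C2).

### C.4 Small flux and the final split

Call the three parts of the middle part contained in a retained stretch its *cores*. They have rise $B/125$. Let $\nu$ be the measure given by Lemma A.3 for $(a,Y)$, plus $r$ times the law of a random core endpoint of a random retained stretch. It is supported on $Y$, has total at most $3r$, and does not depend on $t$.

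**Step 6. After sweeping, the flux at a $\sigma_t$-random level is a negligible multiple of $r$.**

Divide the $T$ rounds into $1/\varepsilon$ windows of $1/\varepsilon$ rounds each. Lemma C.1 also applies with windows in place of rounds. Let $t_0$ be the start of the window containing $t$, and put
$$\bar\nu=\mathbb E[\nu\mid\mathcal F_{t_0}],\qquad e_t(v)=\mathbb E\big[|\psi_{ac}(v)-\psi_{bc}(v)|\mid\mathcal F_{t+1}\big].$$
The number $e_t(v)$ compares two independent samples from $P_{t+1}$. Comparing each with $a$, Step 5 shows that $\langle\nu,e_t\rangle/r$ is negligible. Averaging over windows then gives
$$\mathbb E\langle\bar\nu,e_t\rangle\le\zeta^2r\quad\text{for some }\zeta=\varepsilon^{\Omega(1)}.$$

Sweep $a$ using Lemma A.3 with $\chi=\bar\nu/\zeta$. The result $a^\circ$ is the same throughout the window. The copy $c$ has its own set $Y$ and swept potential $c^\circ$, with the same $\chi$.

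Since $\chi\{a^\circ\ne a\}\le\|\mathcal La^\circ\|\le r$, we have $\bar\nu\{a^\circ\ne a\}\le\zeta r$. Apply Lemma C.1 over windows to the window averages of $\Pr(a^\circ(v)\ne a(v)\mid\mathcal F_t)$. This shows that
$$\nu\{c^\circ\ne c\}/r\text{ is negligible.}\tag{C5}$$

Let $h(\xi)=\int\operatorname{sign}(\xi-\Delta(v))\,d\sigma_t(v)$, so that $h(\Delta)=\psi_{ac}$. Write $\mathrm{fl}^\circ$ for the flux of the pair $(a^\circ,c^\circ)$. By (A1),
$$F:=\int\mathrm{fl}^\circ(\Delta(v))\,d\sigma_t(v)=\langle\mathcal La^\circ-\mathcal Lc^\circ,\ h(a^\circ-c^\circ)\rangle.$$

Let $\mu_a$ equal $\mathcal La^\circ$ off $Y$ and zero on $Y$, and define $\mu_c$ likewise. By Lemma A.3, $a-a^\circ>c-c^\circ$ at a vertex implies $\mu_a\ge\mu_c$ there, and the same holds with both inequalities reversed. Hence, pointwise,
$$(\mu_a-\mu_c)\,h(a^\circ-c^\circ)\le(\mu_a-\mu_c)\,h(a-c).$$
The rest of $\mathcal La^\circ$ is dominated by $\nu$ and supported where $a^\circ=a$. For this part, replacing $h(a^\circ-c^\circ)$ by $h(a-c)$ costs a negligible multiple of $r$, by (C5). The rest of $\mathcal Lc^\circ$ is handled symmetrically. Since $a$ and $c$ are exchangeable and $\psi$ is antisymmetric,
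$$\mathbb EF\le2\,\mathbb E\langle\mathcal La^\circ,\psi_{ac}\rangle+\varepsilon^{\Omega(1)}r.$$

We have $|\mathcal La^\circ|\le\nu+\chi$. By Step 5 and $\mathbb E\langle\chi,e_t\rangle\le\zeta r$, we may replace $\psi_{ac}$ by $\psi_{bc}$ at a negligible cost. Finally, $\mathbb E[\psi_{bc}\mid\mathcal F_{t+1}]$ has mean zero given $\mathcal F_t$. By Lemma C.1, its average over a window is negligible uniformly in the vertex. The vector $\mathcal La^\circ$ is constant over the window and has norm at most $r$. So $F/r$ is negligible.

**Step 7. The second alternative.**

Let $K$ be a small positive power of $1/\varepsilon$, rounded up, so that $K$ times each negligible error above tends to zero. Take $\xi$ uniform on $[0,1]$. For $0\le j<K$, let $\theta_j$ be the quantile of order $(j+\xi)/K$ of $\Delta$ under $\sigma_t$. These levels divide the line into open *slabs*. With probability $1-o(1)$, all of the following hold.

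- We have $\sum_j\mathrm{fl}^\circ(\theta_j)\le r$, by Step 6.
- The $\Delta$-preimage of each slab has $\sigma$-measure at most $2/K$, by (C2).
- For retained stretches of weight $(1-o(1))k$, the function $\Delta$ stays in one slab, and $c^\circ=c$ at all core endpoints. This follows from Step 4, (C2) and (C5).
- No number $c^\circ(v)-c^\circ(v')$ lies in $U$, since $c$ and $\omega$ are independent given $\mathcal F_t$.

Now compare $a^\circ$ with $c^\circ$ on these stretches, which lie where $a^\circ=a$. Discard those that jump one of the levels. Their weight is at most $r=o(k)$.

On a remaining stretch, the last property implies that the vertices touching a given level differ in height by at most one. The two boundary levels of its slab can therefore be touched by at most two of its three cores. Keep an untouched core. Its endpoints lie in the slab, so by Lemma A.1, $a^\circ-c^\circ$ lies in the slab along the whole core.

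For each slab $(\theta,\theta')$, the cores kept in it form a packing of tracks of
$$f=c^\circ+\max\big(\theta,\min(a^\circ-c^\circ,\theta')\big).$$
Their weight is at most $12k/K$, because checkpoints of retained stretches are distributed at most as $6k\sigma$. The total weight over all slabs exceeds $k/2$. By Lemma A.2(ii), the sum of $\|\mathcal Lf-\mathcal Lc^\circ\|$ over the slabs is at most $2r+4r$. Some slab therefore has weight greater than
$$\frac{k}{12r}\,\|\mathcal Lf-\mathcal Lc^\circ\|=\frac{\rho}{24}\,\|\mathcal Lf-\mathcal Lc^\circ\|.$$

Fix $t$, $\xi$ and an outcome of $c$ with a typical history, such that this construction succeeds with conditional probability at least $1/2$. Condition on success. Take the chosen slab's potential and cores, the demand $\beta+\mathcal Lc^\circ$, and the same set $U$. The law of $U$ has density at most $2\exp(\kappa^3)$ with respect to its law in the normalized ensemble. This is the second alternative of Proposition B.2. ∎
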